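\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\def\E{\mathbb{E}}
\def\Pr{\mathbb{P}}
\def\Reals{\mathbb{R}}
\def\d{\mathrm{d}}
\def\cC{\mathcal{C}}
\def\cF{\mathcal{F}}
\def\cY{\mathcal{Y}}
\def\mmse{\mathsf{mmse}}
\def\reg{\mathsf{reg}}
\def\eps{\varepsilon}
\newcommand{\br}[1]{\langle #1\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}
\title{Sharp Rates for MMSE Estimation from Quantized Observations in the Nonasymptotic Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper compares the MMSE regret caused by $k$-ary quantization of $n$ conditionally i.i.d.\ observations with the distortion of the best $k$-point quantizer of the scalar target itself. It has two results for regular models with a compactly supported prior: (1) the two quantities differ by at most a constant times $\min\{k^{-2},(kn)^{-1},k^{-2}n^{-1/2}+n^{-2}\}$, which improves the bound $\min\{k^{-2},k^{-1}n^{-1/2}\}$ of Lee, Raginsky, and Moulin, and (2) this order is attained in every range of large $n$ and $k$.
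\end{abstract}

\section{Introduction}

An estimator that works at a distance from its data often receives only a short message. If the message takes $k$ values, the minimum mean-square error (MMSE) in estimating a target $Y$ from data $X$ increases by an amount $\reg_k$, called the \emph{MMSE regret}. Wolf and Ziv \cite{WZ} identified this amount as the optimal quantization error of the regression function $\eta=\E[Y|X]$, and Ephraim and Gray \cite{EG} treated weighted quadratic losses.

When $X$ consists of many noisy observations of $Y$, one expects $\reg_k$ to be close to the optimal quantization error $D_k$ of $Y$. Samarov and Has'minskii \cite{SH} found the leading terms of the risk as the sample size $n$ and the codebook size $k$ grow. Lee, Raginsky, and Moulin \cite{LRM} gave the finite-sample bound $|\reg_k-D_k|\preceq\min\{k^{-2},k^{-1}n^{-1/2}\}$, which is the best that we know of. Since $D_k\asymp k^{-2}$, it gives a vanishing relative error only for $k=o(\sqrt n)$.

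That bound is based on the distance between $\eta$ and $Y$, which is of order $n^{-1/2}$. Quantization errors depend only on the marginal \emph{laws}, and these can be much closer. For the sample mean of exchangeable binary variables, Mijoule, Peccati, and Swan \cite{MPS} proved convergence to a smooth prior at rate $1/n$ in Wasserstein distance, and Dolera and Favaro \cite{DF} obtained this rate in Kolmogorov distance. We extend the Wasserstein estimate to regression functions of general regular models. We then add a second estimate, which resolves the law of $\eta$ down to the scale $1/n$. The consequences are as follows.
\begin{itemize}
\item Under a subset of the hypotheses of \cite{LRM}, we bound $|\reg_k-D_k|$ by the last row of this table:
\[
\begin{array}{c|cccc}
 & k\le n^{1/2} & n^{1/2}\le k\le n^{3/4} & n^{3/4}\le k\le n & k\ge n\\ \hline
\text{\cite{LRM}} & k^{-1}n^{-1/2} & k^{-2} & k^{-2} & k^{-2}\\
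\text{this paper} & k^{-1}n^{-1} & k^{-2}n^{-1/2} & n^{-2} & k^{-2}
\end{array}
\]
The gain is a factor $\sqrt n$ for all $k\le n^{3/4}$, and $\reg_k/D_k\to1$ whenever $k=o(n)$. A corresponding bound holds for each individual codebook.
\item We prove matching lower bounds. For large $n$ and $k$, the first two entries are the exact order in \emph{every} model satisfying the hypotheses, outside a window $k\asymp\sqrt n$. Gaussian models cover that window, and binary observations attain the last two entries.
\end{itemize}

\noindent{\bf Notation.} We write $a\preceq b$ or $a=O(b)$ if $|a|\le Cb$, and $a\asymp b$ if $a\preceq b\preceq a$. Positive constants $C,c$ may depend on the model, the prior, and fixed auxiliary exponents, but never on $n$, $k$, or a codebook. We put $\br x=1+|x|$ and $\|V\|_{\rm e}=\inf\{t>0:\E e^{|V|/t}\le2\}$. The variable $G$ is standard normal and independent of everything else, with density $\varphi$ and distribution function $\Phi$. For $B>0$,
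\[
\cF_B=\{g\in C^\infty(\Reals):\|g^{(j)}\|_\infty\le B^j\text{ for all }j\ge0\}.
\]

\section{Performance criteria and two basic facts}

Throughout, $Y$ has a density $f$ on $\cY=[-A,A]$, and $\log f$ is Lipschitz on $\cY$. We set $f=0$ off $\cY$. For a finite codebook $\cC$, let
\[
e_\cC(t)=\min_{c\in\cC}(t-c)^2,\qquad D_k=\min_{\cC\subset\cY,\,|\cC|\le k}\E e_\cC(Y).
\]
Let $\mmse=\E(Y-\eta)^2$, and let $\mmse_k$ be the least mean-square error of an estimator with at most $k$ values. The regret is $\reg_k=\mmse_k-\mmse$. The first fact is classical \cite{WZ,EG}.

\begin{proposition}
$\reg_k=\min_{\cC\subset\cY,\,|\cC|\le k}\E e_\cC(\eta)$.
\end{proposition}

The second fact says that truncating the loss at the scale $1/k$ does not change $D_k$.

\begin{lemma}\label{lem:trunc}
There is a constant $b_0$ with the following property. If $b_0/k\le\tau\le\infty$, then every minimizer of $\E\min\{e_\cC(Y),\tau^2\}$ over codebooks of at most $k$ points in $\cY$ satisfies $e_\cC\le(b_0/k)^2$ on $\cY$. In particular, the minimum is $D_k$.
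\end{lemma}
\begin{IEEEproof}
Taking $b_0\ge6A$ settles $k\le3$. For $k\ge4$, list a minimizer as $c_1\le\dots\le c_k$, allowing repetitions. Some $j$ has $c_{j+1}-c_{j-1}\le4A/(k-2)\le8A/k$. Deleting $c_j$ costs at most $(\max f)(8A/k)^3$.

Suppose some $z\in\cY$ is farther than $b=b_0/k$ from $\cC$. Inserting $z$ lowers the truncated loss from at least $(3b/4)^2$ to at most $(b/4)^2$ on a subinterval of $\cY$ of length $b/4$. This gains at least $(\min_\cY f)b^3/8$. For large $b_0$ the gain exceeds the cost, a contradiction.
\end{IEEEproof}

\section{An upper bound for $n$ conditionally independent observations}

Given $Y=y$, let $X_1,\dots,X_n$ be i.i.d.\ with law $P_y$, and write $\Pr_y,\E_y$ for conditional probability and expectation. Our hypotheses are taken from \cite{LRM}, where they were adapted from Spokoiny \cite{Sp}. Three of them are qualitative:
\begin{enumerate}
\item[(C.1)] The $P_y$ have positive densities $e^{\ell(\cdot,y)}$ with respect to one $\sigma$-finite measure, and $\ell(x,\cdot)$ is twice differentiable.
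\item[(C.2)] The Fisher information $I(y)=-\partial_w^2\E_y\ell(X_1,w)|_{w=y}$ exists and is positive.
\item[(I.0)] $P_y\ne P_w$ for $y\ne w$.
\end{enumerate}
The others involve the centered score $\xi_y(w)=\partial_w\{\ell(X_1,w)-\E_y\ell(X_1,w)\}$, which is assumed to exist. There are positive constants $r_0,\delta^*,\omega^*,v_0,g_1$ such that, whenever $0<r\le r_0$, $\sqrt{I(y)}|w-y|\le r$, and $|\lambda|\le g_1$:
\begin{enumerate}
\item[(I.1)] $|2D(P_y\|P_w)-I(y)(w-y)^2|\le\delta^*r\,I(y)(w-y)^2$.
\item[(E.1)] $\log\E_y\exp\{\lambda\xi_y(y)/\sqrt{I(y)}\}\le v_0^2\lambda^2/2$.
\item[(E.2)] $\log\E_y\exp\{\lambda[\xi_y(w)-\xi_y(y)]/(\omega^*r\sqrt{I(y)})\}\le v_0^2\lambda^2/2$.
\end{enumerate}
Condition (I.0) is weaker than condition (I.2) of \cite{LRM}, and their (E.3) is not needed. Examples include $P_y=N(y,s^2)$, and $P_y=\mathrm{Bernoulli}(1/2+y)$ with $A=1/4$. These hypotheses remain in force for the rest of the paper.

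Our main tool is the following comparison of laws, proved in Section~\ref{sec:normal}.

\begin{proposition}\label{prop:laws}
There is a constant $\kappa>0$ such that, for all $n\ge1$,
\begin{align}
|\E g(\eta)-\E g(Y)|&\preceq n^{-1}&&\text{for all 1-Lipschitz }g,\label{eq:W}\\
|\E g(\eta)-\E g(Y)|&\preceq n^{-1/2}&&\text{for all }g\in\cF_{\kappa n}.\label{eq:BL}
\end{align}
\end{proposition}

The restriction on $g$ in \eqref{eq:BL} is essential, since $\eta$ may be discrete. For a codebook $c_1<\dots<c_k$ in $\cY$, let $\Delta_\cC$ be the largest gap in the list $-A,c_1,\dots,c_k,A$.

\begin{theorem}\label{thm:main}
There is a constant $L$, depending only on the model and the prior, such that for all $n\ge1$ and all finite nonempty $\cC\subset\cY$,
\begin{equation}\label{eq:main}
\big|\E e_\cC(\eta)-\E e_\cC(Y)\big|\le L\min\Big\{\Delta_\cC^2,\ \frac{\Delta_\cC}{n},\ \frac{\Delta_\cC^2}{\sqrt n}+\frac1{n^2}\Big\}.
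\end{equation}
More generally, for every $\tau>0$, the inequality holds with $\min\{e_\cC,\tau^2\}$ in place of $e_\cC$ and $\tau$ in place of $\Delta_\cC$.
\end{theorem}

For a fixed model, Theorem~1 of \cite{LRM} has order $\min\{\Delta_\cC^2,\Delta_\cC/\sqrt n\}$. That theorem also displays the dependence on the Fisher information, which we absorb into $L$.

\begin{IEEEproof}
Since $e_\cC\le\Delta_\cC^2$ on $\cY$, it suffices to treat $g=\min\{e_\cC,\tau^2\}$. This function takes values in $[0,\tau^2]$ and is $2\tau$-Lipschitz. Together with \eqref{eq:W}, this gives the first two bounds. For the third we use that $q(t)=t^2-g(t)$ is convex, being a maximum of convex functions.

Let $V$ have the density $K(x)=c_0(\sin(x/4)/x)^4$, and let $m_2=\E V^2<\infty$. Put $K_a=a^{-1}K(\cdot/a)$. The Fourier transform of $K$ is supported in $[-1,1]$, so Bernstein's inequality for band-limited functions gives $\|K^{(j)}\|_1\le\|K\|_1=1$. Hence
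\begin{equation}\label{eq:smooth}
\|F\|_\infty\le1\quad\Longrightarrow\quad F*K_a\in\cF_{1/a}.
\end{equation}
Take $a=1/(\kappa n)$. Because $f$ has bounded variation on $\Reals$, translating $Y$ by $s$ changes its law by $O(|s|)$ in total variation. With \eqref{eq:BL} and \eqref{eq:smooth}, this gives
\begin{equation}\label{eq:low}
|\E(g*K_a)(\eta)-\E g(Y)|\preceq\tau^2n^{-1/2}+\tau^2a.
\end{equation}

It remains to bound the smoothing error at $\eta$. Set $R=g-g*K_a+m_2a^2=q*K_a-q$. Taylor's formula gives
\[
R(t)=\int a\,\chi\Big(\frac{t-x}{a}\Big)\,q''(\d x),\qquad\chi(x)=\E(V-|x|)_+,
\]
where $q''$ is a nonnegative measure. The function $\chi$ is positive, continuous, even, and nonincreasing in $|x|$. For $|x|\ge1$ we therefore have $(\chi*K)(x)\ge\Pr[0\le V\le2]\chi(x)$. By continuity and positivity on $[-1,1]$, it follows that $\chi\preceq\chi*K$ everywhere. Thus $0\le R\preceq R*K_a$.

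As $\|R\|_\infty\le\tau^2+m_2a^2$, another application of \eqref{eq:BL} gives
\[
\E R(\eta)\preceq\E(R*K_a)(Y)+(\tau^2+a^2)n^{-1/2}.
\]
With $V'$ an independent copy of $V$,
\[
\E(R*K_a)(Y)=m_2a^2+\E g(Y+aV)-\E g(Y+aV+aV')\preceq a^2+\tau^2a.
\]
So $|\E g(\eta)-\E(g*K_a)(\eta)|\preceq n^{-2}+\tau^2n^{-1/2}$. Adding \eqref{eq:low} completes the proof.
\end{IEEEproof}

\begin{corollary}\label{cor:reg}
For all $n,k\ge1$,
\[
|\reg_k-D_k|\preceq\rho_{n,k}:=\min\Big\{\frac1{k^2},\ \frac1{kn},\ \frac1{k^2\sqrt n}+\frac1{n^2}\Big\}.
\]
\end{corollary}
\begin{remark}{\em
The lower bound on $\reg_k$ concerns codebooks optimized for $\eta$, whose gaps are not known to be $O(1/k)$. The truncated form of Theorem~\ref{thm:main} removes the need to control them.}
\end{remark}
\begin{proof}
Let $\tau=b_0/k$. By Lemma~\ref{lem:trunc}, an optimal codebook for $Y$ has $e_\cC\le\tau^2$ on $\cY$. Theorem~\ref{thm:main} then gives $\reg_k\le D_k+C\rho_{n,k}$. Conversely, every $\cC\subset\cY$ with $|\cC|\le k$ satisfies
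\[
\E e_\cC(\eta)\ge\E\min\{e_\cC(\eta),\tau^2\}\ge\E\min\{e_\cC(Y),\tau^2\}-C\rho_{n,k}\ge D_k-C\rho_{n,k}.\qedhere
\]
\end{proof}

\section{A normal approximation for the regression function}\label{sec:normal}

We prove Proposition~\ref{prop:laws} by comparing both $\eta$ and $Y$ with a Gaussian perturbation of $Y$, as is done for binary sample means in \cite{MPS}. Stochastic expansions of Bayes estimators on an open parameter set are classical \cite{Gu,IH}. We need one that holds up to the endpoints of $\cY$ and also describes the effect of a single observation.

\subsection{Consequences of the hypotheses}

Let $H^2(y,w)=1-\int\sqrt{\d P_y\,\d P_w}$ be the squared Hellinger distance.

\begin{lemma}\label{lem:local}
Put $S=\xi_y(y)/\sqrt{I(y)}$ and $r=\sqrt{I(y)}(w-y)$. Under $\Pr_y$, uniformly in $y$ and in sufficiently small $|r|$,
\begin{equation}\label{eq:local}
\Lambda:=\ell(X_1,w)-\ell(X_1,y)=rS-r^2/2+\nu+O(|r|^3),
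\end{equation}
where the last term is nonrandom, $\E_yS=\E_y\nu=0$, $\E_yS^2=1$, $\|S\|_{\rm e}\preceq1$, and $\|\nu\|_{\rm e}\preceq r^2$. Moreover, $I$ is Lipschitz, $I\asymp1$, and $H(y,w)\asymp|y-w|$ on $\cY^2$.
\end{lemma}
\begin{IEEEproof}
We have $\Lambda=rS+\nu-D(P_y\|P_w)$ with $\nu=\int_y^w[\xi_y(z)-\xi_y(y)]\,\d z$. Conditions (E.1) and (E.2) give the zero means and the norm bounds, and (I.1) gives \eqref{eq:local}. Since $\|\Lambda\|_{\rm e}\preceq|r|$, for $\theta\in\{1/2,1\}$ we get
\[
\E_ye^{\theta\Lambda}=1-\theta r^2/2+\theta^2r^2\E_yS^2/2+O(|r|^3).
\]
For $\theta=1$ the left side equals $1$, so $\E_yS^2=1$. For $\theta=1/2$ we then obtain
\begin{equation}\label{eq:hell}
H^2(y,w)=r^2/8+O(|r|^3).
\end{equation}

Suppose that $y_m\to y$ and $I(y_m)\to\infty$. By \eqref{eq:hell} at $y_m$, there are $w_m\to y$ with $H(y_m,w_m)\ge c$. By \eqref{eq:hell} at $y$, both $H(y,y_m)$ and $H(y,w_m)$ tend to zero. This contradicts the triangle inequality, so $I$ is bounded.

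The symmetry of $H$ and \eqref{eq:hell} now give $|I(y)-I(w)|\preceq|y-w|$. Being positive, $I$ is bounded below. Thus $H\asymp|y-w|$ near the diagonal. Elsewhere this follows from continuity, compactness, and (I.0).
\end{IEEEproof}

\subsection{Expansion of the posterior}

Fix $y$, and let $S_i$ be the variable $S$ evaluated at $X_i$. Define
\[
\sigma=\sigma_y=\frac1{\sqrt{nI(y)}},\qquad W=\frac1{\sqrt n}\sum_{i=1}^nS_i,\qquad T=\frac{\eta-y}{\sigma}.
\]
Let $\pi$ be the posterior density of the coordinate $u$ in which the parameter is $y+\sigma u$, so that $T=\int u\,\pi(u)\,\d u$. Let $\gamma(u)=\varphi(u-W)$. We use the same letters for the corresponding measures. Errors will be measured by
\[
\eps=\eps(y)=n^{-1/2}+\br{\sqrt n(A-|y|)}^{-2},\qquad\text{for which}\quad\int_\cY\eps(y)\,\d y\preceq n^{-1/2}.
\]

Write $V=O_*(a)$ if, for each $q<\infty$, the $L^q(\Pr_y)$ norm of $V$ is $O(a)$ for all sufficiently large $n$, uniformly in $y$ and $u$. Such bounds can be multiplied, by H\"older's inequality, and integrated in $u$, by Minkowski's inequality. Only finitely many exponents are ultimately used. We may assume $n$ is large, since Propositions~\ref{prop:laws} and~\ref{prop:second} are trivial for bounded $n$.

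\begin{lemma}\label{lem:post}
The following hold.
\begin{enumerate}
\item[(i)] $\int\br u^j|\pi-\gamma|\,\d u=O_*(\eps)$ for each $j\ge0$. In particular, $T-W=O_*(\eps)$.
\item[(ii)] There is a function $T'$ of $y,X_1,\dots,X_{n-1}$ with $T-T'-S_n/\sqrt n=O_*(\eps/\sqrt n)$.
\item[(iii)] $\E_y\pi(B)\preceq|B|+1/n$ for every interval $B$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Let $\Omega=\{u:y+\sigma u\in\cY\}$ and $J=\Omega\cap[-\log n,\log n]$. The interval $J$ contains $[0,2]$ or $[-2,0]$. A subscript $J$ denotes conditioning on $J$. Put $\Lambda_i(u)=\ell(X_i,y+\sigma u)-\ell(X_i,y)$ and $Z(u)=\exp\sum_i\Lambda_i(u)$. By (E.1),
\begin{equation}\label{eq:mgf}
\E_ye^{\lambda W}\le e^{v_0^2\lambda^2/2}\qquad(|\lambda|\le g_1\sqrt n),
\end{equation}
so $W=O_*(1)$.

\emph{Step 1: the Gaussian density on $J$.} Let $\bar W$ be the point of $J$ nearest to $W$. Both $|\bar W|$ and $|W-\bar W|$ are at most $|W|$. On a subinterval of $J$ of length $1/\br W$ with endpoint $\bar W$, we have $\gamma\ge e^{-3/2}\gamma(\bar W)$. On all of $J$, we have $\gamma(u)\le\gamma(\bar W)e^{-(u-\bar W)^2/2}$. Therefore $\br u^j\gamma_J(u)\preceq\br W^{j+1}$, and
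\[
\gamma_J(u)=O_*(\br u^{-j})\quad\text{for every }j.
\]
By \eqref{eq:mgf} and Markov's inequality, $\E_y\gamma(J^c)=\Pr_y[W+G\notin J]\preceq\eps^m$ for every $m$. As $\gamma(J^c)\le1$, this gives $\gamma(J^c)^{1/2}=O_*(\eps)$. From $\gamma_J-\gamma=\gamma(J^c)\gamma_J-\gamma\mathbf 1_{J^c}$ and Cauchy--Schwarz, we conclude that $\int\br u^j|\gamma_J-\gamma|=O_*(\eps)$.

\emph{Step 2: the posterior on $J$.} For $u\in J$, set
\[
s(u)=\log\frac{Z(u)f(y+\sigma u)}{f(y)}-uW+\frac{u^2}2.
\]
Apply \eqref{eq:local} with $r=u/\sqrt n$. Bernstein's tail inequality bounds the $\|\cdot\|_{\rm e}$ norm of the sum of the $n$ independent centered remainders by $Cu^2/\sqrt n$. Hence $\|s(u)\|_{\rm e}\preceq\br u^3/\sqrt n$. This tends to zero uniformly on $J$, so $e^{\pm s(u)}-1=O_*(\br u^3/\sqrt n)$.

Now $\pi_J=\gamma_Je^s/N$, where $N=\int\gamma_Je^s=1+O_*(n^{-1/2})$. By Jensen's inequality, $1/N\le\int\gamma_Je^{-s}=O_*(1)$. It follows that
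\begin{equation}\label{eq:window}
\pi_J(u)-\gamma_J(u)=O_*(\br u^{-j}/\sqrt n)\quad\text{for every }j.
\end{equation}
The function $s-\Lambda_n$ obeys the same norm bound as $s$. So the same conclusions hold for $\pi'=\gamma_Je^{s-\Lambda_n}/N'$ and its normalizer $N'$. This density is the posterior given $X_1,\dots,X_{n-1}$, conditioned on $J$, and thus does not depend on $X_n$.

\emph{Step 3: the tail.} We use a testing argument in the style of \cite{IH}. By Lemma~\ref{lem:local}, $\E_yZ(u)^{1/2}\le e^{-cu^2}$ on $\Omega$. By the same lemma, the $n$-sample laws at $u$ and $u'$ are within $C|u-u'|$ in total variation.

Fix $m$, and choose an $n^{-m}$-net of $\Omega\setminus J$ with $O(n^{m+1})$ points. Let $\mathcal A$ be the event that $Z\le1$ on the net. Then $\Pr_y[\mathcal A^c]\preceq n^{m+1}e^{-c\log^2n}$. For $u\in\Omega\setminus J$ with nearest net point $u'$,
\[
\E_y[\mathbf 1_{\mathcal A}Z(u)]\le\E_y[\mathbf 1_{\mathcal A}Z(u')]+Cn^{-m}\le\E_yZ(u')^{1/2}+Cn^{-m}\preceq n^{-m}.
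\]
Also $\int_JZ\ge cNe^{-|W|}$, so $\E_y(\int_JZ)^{-1}\preceq1$. Using $\min\{1,x\}\le\sqrt x$ and Cauchy--Schwarz, we find
\[
\E_y\pi(J^c)\preceq\Pr_y[\mathcal A^c]+\E_y\bigg(\frac{\mathbf 1_{\mathcal A}\int_{\Omega\setminus J}Z}{\int_JZ}\bigg)^{1/2}\preceq n^{1/4-m/2}.
\]
Since $m$ is arbitrary and $|u|\preceq\sqrt n$ on $\Omega$, we get $\int\br u^j|\pi-\pi_J|=O_*(n^{-2})$. Together with Steps 1 and 2, this proves (i) and (iii).

\emph{Step 4: the last observation.} Let $T'$ be the mean of $\pi'$. By Steps 1 and 2, $T'=O_*(1)$ and $\operatorname{Var}(\pi')=1+O_*(\eps)$. By \eqref{eq:local}, $e^{\Lambda_n(u)}=1+uS_n/\sqrt n+O_*(u^2/n)$. Since $\pi_J=(N'/N)e^{\Lambda_n}\pi'$,
\[
\int u\,\pi_J-T'=\frac{N'}N\int(u-T')e^{\Lambda_n}\pi'=\frac{N'}N\Big(\frac{\operatorname{Var}(\pi')S_n}{\sqrt n}+O_*(n^{-1})\Big).
\]
Finally, $N'/N=1+O_*(n^{-1/2})$ and $T-\int u\,\pi_J=O_*(n^{-2})$. This proves (ii).
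\end{IEEEproof}

\subsection{Rapidly oscillating test functions}

The next lemma uses Stein's method. The leave-one-out comparison follows Chen and Shao \cite{CS}, and bounding the error by a small multiple of itself is an idea of Bolthausen \cite{Bo}. The class $\cF_B$ suits this argument because differentiation maps it into a multiple of itself. We quote two facts.
\begin{itemize}
\item For $\|g\|_\infty\le1$, the bounded solution of $h'(x)-xh(x)=g(x)-\E g(G)$ has $\|h\|_\infty\le\sqrt{2\pi}$ and $\|h'\|_\infty\le4$ \cite{CGS}. For smooth $g$ it also satisfies $\|h^{(j+1)}\|_\infty\le2\|g^{(j)}\|_\infty$ for $j\ge1$ \cite{Da}. Hence $g\in\cF_B$ implies $h'/4\in\cF_B$.
\item If $S$ has mean $0$ and variance $1$, there is a \emph{zero-bias} variable $S^*$ with $\E[SF(S)]=\E F'(S^*)$ for Lipschitz $F$, and $\E|S^*|=\E|S|^3/2$ \cite{GR}.
\end{itemize}

\begin{lemma}\label{lem:stein}
There is $\kappa_0>0$ such that $|\E_yg(T)-\E g(G)|\preceq\eps(y)$ for all $y\in\cY$ and $g\in\cF_{\kappa_0\sqrt n}$.
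\end{lemma}
\begin{IEEEproof}
Put $\beta=\sup_y\E_y|S|^3\ge1$, $\kappa_0=1/(18\beta)$, and $B=\kappa_0\sqrt n$. Let $d$ be the supremum of $|\E_yg(T)-\E g(G)|$ over $g\in\cF_B$. Let $d'$ be the same supremum for $T'$. Both are at most $2$.

Let $g\in\cF_B$, and let $V$ be independent of $T'$ with $\E|V|\le\beta$. The function $g_V(t)=\E g(t+V/\sqrt n)-g(t)$ satisfies $\|g_V^{(j)}\|_\infty\le B^{j+1}\beta/\sqrt n=B^j/18$. Also $|\E g_V(G)|\le\beta/\sqrt n$, because $\|\varphi'\|_1\le1$. Therefore
\begin{equation}\label{eq:shift}
|\E_yg(T'+V/\sqrt n)-\E_yg(T')|\le d'/18+C\eps.
\end{equation}
Taking $V=S_n$ and using Lemma~\ref{lem:post}(ii) with $\|g'\|_\infty\le B$, we get
\begin{equation}\label{eq:loo}
|\E_yg(T)-\E_yg(T')|\le d'/18+C\eps.
\end{equation}
In particular, $d'\le d+d'/18+C\eps$.

Let $h$ solve the Stein equation for $g$, and take $S^*$ independent of $T'$. We use in turn Lemma~\ref{lem:post}(i), the symmetry of $T$ in the observations, Lemma~\ref{lem:post}(ii), and the zero-bias identity:
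\begin{align*}
\E_y[Th(T)]&=\E_y[Wh(T)]+O(\eps)\\
&=\sqrt n\,\E_y[S_nh(T)]+O(\eps)\\
&=\sqrt n\,\E_y[S_nh(T'+S_n/\sqrt n)]+O(\eps)\\
&=\E_yh'(T'+S^*/\sqrt n)+O(\eps).
\end{align*}
Applying \eqref{eq:shift} and \eqref{eq:loo} to $h'/4$ gives
\[
|\E_yg(T)-\E g(G)|=|\E_yh'(T)-\E_y[Th(T)]|\le8d'/18+C\eps.
\]
Thus $d\le8d'/18+C\eps$. It follows that $d'\le d'/2+C\eps$, so both $d'$ and $d$ are $O(\eps)$.
\end{IEEEproof}

\subsection{Averaging over the prior}

\begin{lemma}\label{lem:kernel}
Let $F$ be Lipschitz on $\cY$ and zero elsewhere. Let $p$ be continuously differentiable off $0$, with $|p(x)|+|xp'(x)|\preceq e^{-|x|}$. Then
\[
\int_\cY\frac{F(y)}{\sigma_y}\,p\Big(\frac{t-y}{\sigma_y}\Big)\d y-F(t)\int p
\]
is $O(\eps(t))$ for $t\in\cY$, and its $L^1(\Reals)$ norm is $O(n^{-1/2})$. The constants may depend on $F$ and $p$.
\end{lemma}
\begin{IEEEproof}
Let $t\in\cY$. Since $\log\sigma_y$ is Lipschitz uniformly in $n$, replacing $F(y),\sigma_y$ by $F(t),\sigma_t$ changes the integrand by $O(\sqrt n|t-y|e^{-c\sqrt n|t-y|})$. This integrates to $O(n^{-1/2})$. Extending the integral to $\Reals$ then costs $O(e^{-c\sqrt n(A-|t|)})$. For $t\notin\cY$, the whole expression is $O(e^{-c\sqrt n(|t|-A)})$.
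\end{IEEEproof}

We also use Nagaev's nonuniform Berry--Esseen bound \cite[Ch.~V]{Pe}. For a standardized sum of i.i.d.\ variables with bounded third moment, it states that
\begin{equation}\label{eq:BE}
|\Pr_y[W\le x]-\Phi(x)|\preceq n^{-1/2}\br x^{-3}.
\end{equation}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:laws}]
Let $\tilde Y=Y+\sigma_YG$. If $g$ is 1-Lipschitz, Lemma~\ref{lem:post}(i) and \eqref{eq:BE} give $|\E_yg(\eta)-\E_yg(\tilde Y)|\preceq\eps(y)/\sqrt n$. The average over $y$ is $O(1/n)$. Next,
\[
\Pr[\tilde Y\le t]-\Pr[Y\le t]=\frac1{\sqrt n}\int_\cY\frac{f(y)}{\sqrt{I(y)}\,\sigma_y}\,p\Big(\frac{t-y}{\sigma_y}\Big)\d y,\qquad p=\Phi-\mathbf 1_{[0,\infty)}.
\]
Since $\int p=0$, Lemma~\ref{lem:kernel} bounds the $L^1$ norm of this difference by $C/n$. This proves \eqref{eq:W}.

Set $\kappa=\kappa_0\min\sqrt I$. If $g\in\cF_{\kappa n}$, then $g(y+\sigma_y\,\cdot)\in\cF_{\kappa_0\sqrt n}$. Averaging Lemma~\ref{lem:stein} over $y$ gives $|\E g(\eta)-\E g(\tilde Y)|\preceq n^{-1/2}$. By Lemma~\ref{lem:kernel} with $F=f$ and $p=\varphi$, the densities of $\tilde Y$ and $Y$ differ by $O(n^{-1/2})$ in $L^1$. This proves \eqref{eq:BL}.
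\end{IEEEproof}

\section{Matching lower bounds}

We now show that Corollary~\ref{cor:reg}, and hence Theorem~\ref{thm:main}, has the right order. Two effects make $\eta$ easier to quantize than $Y$: it avoids the endpoints of $\cY$, and it may be discrete. For small codebooks, the first effect can be read from an explicit expansion.

\begin{proposition}\label{prop:second}
Let $v=f/I$. For a codebook $c_1<\dots<c_k$ in $\cY$, put $d_j=c_{j+1}-c_j$ and $t_j=(c_j+c_{j+1})/2$. Uniformly over all such codebooks,
\[
\E e_\cC(Y)-\E e_\cC(\eta)=\frac1n\bigg(\int_\cY v-\sum_{j=1}^{k-1}d_jv(t_j)\bigg)+O(n^{-3/2}).
\]
\end{proposition}
\begin{IEEEproof}
Let $U(t)=\E(Y-t)_+-\E(\eta-t)_+$. We have $e_\cC(t)=(t-c_1)^2-2\sum_jd_j(t-t_j)_+$ and $\E\eta=\E Y$. So the left side equals $2\int_\cY U-2\sum_jd_jU(t_j)$. On $[c_j,c_{j+1}]$ we have $\eps\ge\eps(t_j)/4$, whence $\sum_jd_j\eps(t_j)\preceq n^{-1/2}$. It therefore suffices to prove
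\begin{equation}\label{eq:U}
2nU(t)=v(t)+O(\eps(t)),\qquad t\in\cY.
\end{equation}

Put $b=(t-y)/\sigma_y$ and $\Xi_b(\pi)=\int(u-b)_+\pi-(\int u\,\pi-b)_+$. Conditioning on $X$ gives
\[
U(t)=\int_\cY f(y)\sigma_y\,\E_y\Xi_b(\pi)\,\d y.
\]
For $b\ge0$,
\[
|\Xi_b(\pi)-\Xi_b(\gamma)|\le\br b^{-4}\Big(\int\br u^5|\pi-\gamma|+|T-W|(1+|T|+|W|)^4\Big).
\]
The same bound holds for $b<0$, because $\Xi_b$ is unchanged when positive parts are replaced by negative parts. By Lemma~\ref{lem:post}(i), the expectation of the right side is $O(\eps(y)\br b^{-4})$. This is $O(\eps(t)\br b^{-2})$, since $\eps(y)\preceq\eps(t)\br b^2$.

Next, $\Xi_b(\gamma)=\Psi(b-W)$ with $\Psi(x)=\E(G-|x|)_+$. Let $p(b)=\E\Psi(b-G)$, so that $\int p=\int\Psi=1/2$. Integration by parts and \eqref{eq:BE} give $\E_y\Psi(b-W)=p(b)+O(n^{-1/2}\br b^{-3})$. Altogether,
\[
U(t)=\frac1n\int_\cY\frac{v(y)}{\sigma_y}\,p(b)\,\d y+O(\eps(t)/n),
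\]
and Lemma~\ref{lem:kernel} yields \eqref{eq:U}.
\end{IEEEproof}

\begin{theorem}\label{thm:lower}
For every model and prior satisfying our hypotheses, there is an integer $M$ with the following properties.
\begin{enumerate}
\item[(a)] If $n,k\ge M$ and $k\notin(\sqrt n/M,\,M\sqrt n)$, then
\[
D_k-\reg_k\ge\frac1M\min\Big\{\frac1{kn},\ \frac1{k^2\sqrt n}\Big\}.
\]
\item[(b)] If $X_1$ is binary, $Y$ is uniform, $n\ge M$, and $k\ge n^{3/4}$, then
\[
D_k-\reg_k\ge\frac1M\min\Big\{\frac1{n^2},\ \frac1{k^2}\Big\}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}{\em
Three fixed models show that $\rho_{n,k}$ is sharp for \emph{all} large $n$ and $k$. Take a uniform prior, and let $M$ be the constant for $P_y=N(y,1)$. Noise variance $M^{-4}$ has the same effect on the law of $\eta$ as $M^4n$ observations with unit variance. Its excluded window is therefore $(M\sqrt n,M^3\sqrt n)$, which is disjoint from the original one. These two Gaussian models cover $k\le n^{3/4}$, and the Bernoulli model covers $k\ge n^{3/4}$. We do not claim that (a) holds inside the window for every model.}
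\end{remark}

\begin{IEEEproof}
\emph{Part (a), $k\le\sqrt n/M$.} Let $\cC$ be optimal for $Y$. It has $k$ distinct points, each the centroid of its cell, and $\Delta_\cC\preceq1/k$ by Lemma~\ref{lem:trunc}.

Since $f\asymp1$ on $\cY$, the centroid property gives $c_2+A\le2(t_1+A)\preceq c_1+A$. Deleting $c_1$ thus costs $O((c_1+A)^3)$. Some point of $\cY$ is at distance at least $A/k$ from the remaining codebook, and inserting it gains at least $c/k^3$. Optimality forces $c_1+A\ge c/k$.

For any constants $\alpha_j$, the error of the midpoint rule satisfies
\[
\bigg|\int_{c_1}^{c_k}v-\sum_jd_jv(t_j)\bigg|\le\Delta_\cC\sum_j\int_{c_j}^{c_{j+1}}|v'-\alpha_j|.
\]
Approximating $v'$ in $L^1$ by a continuous function shows that this is $o(1/k)$ as $k\to\infty$. On the other hand, $\int_{-A}^{c_1}v\ge c/k$. For large $k$, Proposition~\ref{prop:second} now gives $D_k-\reg_k\ge c/(kn)-Cn^{-3/2}$. The last term is absorbed when $M$ is large.

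\emph{Part (a), $k\ge M\sqrt n$.} Let $Q=\int f^{1/3}$. Each cell $B$ of an optimal quantizer for $Y$ has length $O(1/k)$. It contributes at least $(\min_Bf)|B|^3/12\ge(1-C/k)(\int_Bf^{1/3})^3/12$. By convexity,
\begin{equation}\label{eq:PD}
D_k\ge\frac{Q^3}{12k^2}-\frac C{k^3}.
\end{equation}

For $\eta$ we use the Panter--Dite compander \cite{PD}, $\Gamma(t)=Q^{-1}\int_{-A}^tf^{1/3}$, with a random dither \cite{Zi}. Fix $\alpha\in(0,1/4]$, and set $l=\lfloor\alpha k/\sqrt n\rfloor$ and $m=k+l-2$. If $M\ge6/\alpha$, then $m-k\ge\alpha k/(2\sqrt n)$. For $\theta$ uniform on $[0,1]$ and independent of $(X,Y)$, define
\[
\cC_\theta=\{-A,A\}\cup\{\Gamma^{-1}((i+\theta)/m):0\le i<m\}.
\]
The mean squared distance from a fixed point to $(\mathbb Z+\theta)/m$ is $1/(12m^2)$. So the $\theta$-average of $e_{\cC_\theta}(t)$ is at most $(1+C/k)/(12m^2\Gamma'(t)^2)$ for every $t\in\cY$. By \eqref{eq:W}, $\E\Gamma'(\eta)^{-2}=Q^3+O(1/n)$.

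Now delete the $l$ points with $i=0,2,\dots,2l-2$, leaving at most $k$. The loss remains $O(k^{-2})$ on $\cY$. It changes only on $[-A,-A+x/\sqrt n]$, where $x=C\alpha$ and $C$ does not depend on $\alpha$.

Let $B=[-A,-A+2x/\sqrt n]$. If $\eta\le-A+x/\sqrt n$, Markov's inequality gives $\Pr[Y\in B|X]\ge1/2$. Hence, by Lemma~\ref{lem:post}(iii),
\[
\Pr[\eta\le-A+x/\sqrt n]\le4\E\big[\Pr[Y\in B|X]^2\big]=4\int_Bf(y)\,\E_y\pi\Big(\frac{B-y}{\sigma_y}\Big)\d y\preceq\frac{x(x+1/n)}{\sqrt n}.
\]
Consequently,
\[
\reg_k\le\frac{Q^3}{12m^2}+C\Big(\frac1{k^3}+\frac1{k^2n}+\frac{\alpha^2}{k^2\sqrt n}\Big).
\]
Subtracting this from \eqref{eq:PD} gives
\[
D_k-\reg_k\ge\frac1{k^2\sqrt n}\Big(c\alpha-C\alpha^2-\frac{C\sqrt n}k-\frac C{\sqrt n}\Big).
\]
Choose $\alpha$ small, and then $M$ large.

\emph{Part (b).} Here $D_k=A^2/(3k^2)$, and $\eta$ has at most $n+1$ values. If $k>n$, then $\reg_k=0$ and the claim is immediate.

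Let $n^{3/4}\le k\le n$ and $\delta=2A/(k-1)$. Partition $\Reals$ into cells $[x-\delta/2,x+\delta/2)$ with $x\in\delta(\mathbb Z+\theta)$, where $\theta$ is as above. Exactly $k$ cells meet $\cY$. If $\zeta$ is the center of the cell containing $\eta$, then $\zeta-\eta$ is uniform on $[-\delta/2,\delta/2]$ and independent of $\eta$.

Let $\mu(x)$ be the conditional mean of $\eta$ on $[x-\delta/2,x+\delta/2)$, defined when that interval has positive probability. As $x$ increases, each atom of $\eta$ enters and leaves the interval once. So $\mu$ has at most $2n+3$ values. Orthogonality, conditionally on $\theta$, gives
\begin{equation}\label{eq:pyth}
\delta^2/12=\E(\eta-\mu(\zeta))^2+\E(\zeta-\mu(\zeta))^2\ge\reg_k+\E(\zeta-\mu(\zeta))^2.
\end{equation}

Let $B$ be the set of points within $\alpha/n$ of a value of $\mu$, so that $|B|\le10\alpha$. Put $a=\max\{\delta,1/(\kappa n)\}$. Since $k\le n$, we have $a\asymp\delta$, and the density of $\zeta-\eta$ is at most $CK_a$. By \eqref{eq:BL} and \eqref{eq:smooth},
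\[
\Pr[\zeta\in B]\preceq\E(\mathbf 1_B*K_a)(\eta)\preceq\alpha+n^{-1/2}.
\]
For a small fixed $\alpha$ and large $n$, this probability is at most $1/2$. The last term of \eqref{eq:pyth} is then at least $\alpha^2/(2n^2)$. Finally, $\delta^2/12=D_k+O(k^{-3})$ and $k^{-3}\le n^{-9/4}$, which proves (b).
\end{IEEEproof}

\end{document}
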